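\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Sharp Threshold for Random Sampling of Bandlimited Graph Signals from Local Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent random sampling is a standard way to acquire $k$-bandlimited graph signals, and $O(k\log k)$ suitably drawn local measurements are known to be enough. In this letter, we determine how many measurements a given graph and a given sampling distribution require, including the leading constant. For distortion $\delta$ and failure probability $\eps$, the answer is $M=\max_j\log(j/\eps)/J_j$, where $J_1\leqslant\dots\leqslant J_k$ are the min-max values of an explicit large deviation rate of single signals. Our upper and lower bounds hold on every graph. They agree up to a factor $1+o(1)$ whenever $M$ is much larger than $\kappa\delta^{-2}\log\log(k/\eps)$, where $\kappa$ is the coherence. Examples show that the threshold can lie below the matrix Chernoff bound by an unbounded factor, and that the distribution of least coherence need not be the best one.
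\end{abstract}

\section{Introduction}
Data collected on sensor, social and biological networks are naturally indexed by the vertices of a graph. Graph signal processing studies such data through the eigenvectors of the graph Laplacian, which take the place of the Fourier modes \cite{shuman}.

A basic task in this field is to recover a $k$-bandlimited signal from few observations. Deterministic sampling sets were studied in \cite{pesenson,chen}. Spectral sparsification and its randomized variants give stable sets of size $O(k)$ \cite{bss,chkifa}, but the vertices then have to be chosen jointly. The authors in \cite{puy} showed that $O(k\log k)$ vertices drawn independently are also sufficient. Shen, Xian and Cheng \cite{sxc} extended this to local measurements, in which a sampled vertex reports a weighted sum over its neighborhood. Both results rest on the matrix Chernoff inequality \cite{aw,tropp}, which sees the graph only through a coherence parameter $\kappa$. It is accurate for a graph with $k$ components, but it does not tell how many measurements any other graph needs.

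Random matrix theory gives partial answers. The author in \cite{tikh} removed the logarithm under a moment condition, which here asks that no bandlimited signal be localized. The comparison theorems in \cite{bvh,tropp26} can give sharp constants. However, their error terms for the upper frame bound include $\kappa(\log k)/m$, which at fixed distortion is not negligible for $m=O(\kappa\log k)$ measurements. For matrices with independent entries, the norm is known up to constant factors in wide generality \cite{lvy,twosided}, and up to $1+o(1)$ in models such as sparse random graphs, where it is governed by the largest degree \cite{bbk}. We prove a formula of the latter precision for sampling on an arbitrary graph.

The rest of this letter proceeds as follows. In Section \ref{sec:main}, we define the threshold and show that it is sufficient and necessary, see Theorems \ref{thm:up} and \ref{thm:low}. In Section \ref{sec:dist}, we apply it to the choice of the sampling distribution. In Section \ref{sec:ex}, two families of graphs are worked out. Section \ref{sec:con} concludes, and the proofs are in the Supplementary Material.

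\section{Sharp Threshold for Locally Weighted Measurements}\label{sec:main}
In this section, we recall the sampling scheme of \cite{sxc}, which we leave unchanged, and then state our results.

\subsection{Preliminaries}
Matrices and vectors are set in bold, $\|\cdot\|$ is the Euclidean or the spectral norm, and logarithms are natural. Let $\mathcal G$ be a weighted undirected graph on $\mathcal V=\{1,\dots,n\}$ whose Laplacian $\B L$ has eigenvalues $\lambda_1\leqslant\dots\leqslant\lambda_n$. Fix $k$ with $\lambda_k\neq\lambda_{k+1}$. Let the columns of $\B U_k$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, and let $\B a_v^T$ be the $v$-th row of $\B U_k$. The $k$-bandlimited signals form the space $\X={\rm span}(\B U_k)$. We use the conjugate functions
\[
F(t)=e^t-1-t,\qquad h(s)=(1+s)\log(1+s)-s,
\]
and recall that $h(s)\geqslant 3s^2/8$ for $0\leqslant s\leqslant1$.

\subsection{Random Sampling Scheme}
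Let $\B\Phi=g(\B L)$, where $g$ is a polynomial that does not vanish at $\lambda_1,\dots,\lambda_k$. Vertices $\omega_1,\dots,\omega_m$ are drawn independently from a distribution $\B p$ with positive entries. The matrix $\B\Psi$ consists of the rows $\omega_1,\dots,\omega_m$ of $\B\Phi$, and $\B P_\Omega={\rm diag}(p_{\omega_1},\dots,p_{\omega_m})$. Let $c_1$ and $c_2$ be the least and the largest value of $g(\lambda_j)^2$, $j\leqslant k$, and let $\zeta=\max_v\|\B U_k^T\boldsymbol\varphi_v\|^2/p_v$, where $\boldsymbol\varphi_v^T$ is the $v$-th row of $\B\Phi$. By \cite[Theorem II.1 and Remark II.2]{sxc},
\begin{equation}\label{old}
(1-\delta)c_1\|\B x\|^2\leqslant\frac1m\|\B P_\Omega^{-1/2}\B\Psi\B x\|^2\leqslant(1+\delta)c_2\|\B x\|^2\quad\text{for all }\B x\in\X
\end{equation}
holds with probability at least $1-\eps$ when
\begin{equation}\label{oldm}
m\geqslant\frac{3\zeta}{c_1\delta^2}\log\frac{2k}{\eps}.
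\end{equation}
We study the inequality
\begin{equation}\label{frame}
(1-\delta)\|\B\Phi\B x\|^2\leqslant\frac1m\|\B P_\Omega^{-1/2}\B\Psi\B x\|^2\leqslant(1+\delta)\|\B\Phi\B x\|^2\quad\text{for all }\B x\in\X,
\end{equation}
which implies \eqref{old} and coincides with it when $c_1=c_2$. The relevant coherence is $\kappa=\max_v\|\B a_v\|^2/p_v$. Since $\sum_v\|\B a_v\|^2=k$ and $\B U_k^T\boldsymbol\varphi_v={\rm diag}(g(\lambda_1),\dots,g(\lambda_k))\B a_v$, we have $k\leqslant\kappa\leqslant\zeta/c_1$.

For a unit signal $\B x\in\X$ and $s>0$, define
\begin{equation}\label{rate}
\Gamma_{\B x}(\theta)=\sum_{v\in\mathcal V}p_vF\Big(\frac{\theta x_v^2}{p_v}\Big),\qquad
J(\B x,s)=\max_{\theta>0}\{\theta s-\Gamma_{\B x}(\theta)\}.
\end{equation}
This is the Cram\'er rate, in its Poisson form, for overestimating the energy of the single signal $\B x$ by $s$. It is small when $\B x$ is localized. In analogy with the Courant--Fischer formula, put
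\begin{equation}\label{minmax}
J_j=\max_{\substack{\mathcal S\subset\X\\ \dim\mathcal S=j-1}}\ \min_{\substack{\B x\in\X,\ \B x\perp\mathcal S\\ \|\B x\|=1}}J(\B x,\delta),\qquad 1\leqslant j\leqslant k.
\end{equation}
The extrema are attained by compactness, because $\Gamma_{\B x}(\theta)\geqslant\theta^2/2$ makes $J$ continuous. Finally, set
\begin{equation}\label{MR}
M=\max_{1\leqslant j\leqslant k}\frac{\log(j/\eps)}{J_j},\qquad
\ell=\log\frac{16k}{\eps},\qquad R=\frac{\kappa}{\delta^2}\log\ell .
\end{equation}

\begin{theorem}\label{thm:up}
Let $\delta,\eps\in(0,1)$ and $0<\eta\leqslant1/100$. Then \eqref{frame}, and hence \eqref{old}, holds with probability at least $1-\eps$ provided that
\begin{equation}\label{newm}
m\geqslant\max\Big\{\frac{M}{1-25\eta},\ \frac{400R}{\eta^3}\Big\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:low}
Let $\delta\in(0,1)$, $e^{-k}\leqslant\eps\leqslant1/2$ and $0<\eta\leqslant1/100$. If
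\[
400R/\eta^3\leqslant m\leqslant(1-25\eta)M,
\]
then \eqref{frame} fails with probability at least $1-e^{-\ell\eps}-\eps/(16k)$, which is larger than $\eps$.
\end{theorem}

Let $m^*$ be the least positive integer such that \eqref{frame} holds with probability at least $1-\eps$ for every $m\geqslant m^*$. Thus $m^*$ is the best possible right-hand side in a condition such as \eqref{newm}.

\begin{corollary}\label{cor}
There is an absolute constant $C$ such that, for every graph, filter and sampling distribution as above, every $\delta\in(0,1)$ and every $\eps\in[e^{-k},1/2]$,
\begin{equation}\label{sharp}
|m^*-M|\leqslant C\big(M^{2/3}R^{1/3}+R\big).
\end{equation}
If $\mathcal G$ is vertex-transitive and $\B p$ is uniform, then $\kappa=k$, and \eqref{sharp} also holds with $M$ replaced by $\log(k/\eps)/J_1$.
\end{corollary}

\begin{remark}
Every unit signal satisfies $J(\B x,\delta)\geqslant h(\delta)/\kappa$, see Lemma \ref{lem:scalar}. Hence
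\[
M\leqslant\frac{\kappa}{h(\delta)}\log\frac k\eps\leqslant\frac{8\zeta}{3c_1\delta^2}\log\frac k\eps .
\]
The middle expression is the leading term of the matrix Chernoff bound \cite{tropp}, which thus replaces every $J_j$ by its least possible value. Taking $\eta=1/300$, we see that \eqref{oldm} implies \eqref{newm} on every graph once $k/\eps$ exceeds an absolute constant. Our numerical constants are large, so \eqref{oldm} remains the better estimate for moderate $k$.
\end{remark}

\begin{remark}
When $M/R\to\infty$, we get $m^*=(1+o(1))M$, and the transition is abrupt. Indeed, compute $M$ with $\eps=1/2$ and fix $\alpha\in(0,1)$. By Theorem \ref{thm:low}, the probability of \eqref{frame} tends to $0$ at $m=\lfloor(1-\alpha)M\rfloor$. By Theorem \ref{thm:up}, it tends to $1$ at $m=\lceil(1+\alpha)M\rceil$, since changing $\eps$ to $1/\log k$ adds only $O(R)$ to $M$. When $M=O(R)$, we only obtain $m^*=O(R)$. A remainder of order $k$ is unavoidable because $m^*\geqslant k$. The factor $\log\ell$ is not needed under the moment condition of \cite{tikh}, and we do not claim that it is optimal.
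\end{remark}

The proof of Theorem \ref{thm:up} has two main steps. A leave-one-out trace identity, in the spirit of Stein's method for matrices \cite{mackey}, reduces the problem to badly sampled directions that have squared overlap at least $1/(8\ell)$ with a single sampled row. From such a row, a mini-batch power iteration \cite{hp} reaches a badly sampled signal in $O(\eta^{-1}\log\ell)$ steps while reading only a fraction $\eta$ of the sample. The unread measurements are independent of that signal, so the scalar rate \eqref{rate} applies to them. To control the iteration we restrict random matrices to functions of low degree, an idea also used in \cite{heidary,fock}.

\section{Choice of the Sampling Distribution}\label{sec:dist}
In this section, we regard $M$ and $\kappa$ as functions of $\B p$. Neither depends on $g$, and neither does the event \eqref{frame}. Since $t\mapsto tF(c/t)$ is nonincreasing for $c\geqslant0$, replacing $\theta$ by $\beta\theta$ in \eqref{rate} shows that
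\begin{equation}\label{mono}
\B p'\geqslant\beta\B p\ \text{ entrywise}\quad\Longrightarrow\quad M(\B p')\leqslant M(\B p)/\beta,\quad\kappa(\B p')\leqslant\kappa(\B p)/\beta .
\end{equation}

\subsection{Optimal Sampling Distribution}
The distributions proposed in \cite{puy,sxc} minimize a coherence. For $\kappa$, the minimizer is $\B p_{\rm lev}=(\|\B a_v\|^2/k)_v$, which gives $\kappa=k$. By Corollary \ref{cor}, the quantity to minimize is rather $M$. Let $M_{\rm opt}=\inf_{\B p}M(\B p)$ and $R_0=k\delta^{-2}\log\ell$, and suppose that $M_{\rm opt}/R_0\to\infty$. Choose $\B p$ with $M(\B p)=(1+o(1))M_{\rm opt}$ and set
\[
\B p_{\rm opt}=(1-\alpha)\B p+\alpha\B p_{\rm lev},\qquad\alpha=(R_0/M_{\rm opt})^{1/2}.
\]
By \eqref{mono}, this distribution has $M=(1+o(1))M_{\rm opt}$ and $R\leqslant R_0/\alpha=o(M_{\rm opt})$. It therefore attains $m^*=(1+o(1))M_{\rm opt}$, and no distribution with $R=o(M_{\rm opt})$ does asymptotically better.

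\subsection{Estimated Sampling Distribution}
On large graphs, the numbers $\|\B a_v\|^2$ are estimated by filtering random vectors \cite{puy,sxc}. If all the estimates are correct within factors $1\pm\alpha$, the normalized estimate $\B p_{\rm est}$ satisfies $\B p_{\rm est}\geqslant\frac{1-\alpha}{1+\alpha}\B p_{\rm lev}$. By \eqref{mono}, using it in place of $\B p_{\rm lev}$ increases the right-hand side of \eqref{newm} by a factor of at most $(1+\alpha)/(1-\alpha)$.

\section{Examples}\label{sec:ex}
In this section, $\delta$ and $\eps\leqslant1/2$ are fixed. The eigenvalues $0$ and $2$ of the cube $\{\pm1\}^d$ correspond to the affine functions $f$. By Khintchine's inequality, $\E f^{2s}\leqslant(2s-1)!!\,(\E f^2)^s$ for all positive integers $s$, where $\E$ is the average over the cube. Hence affine functions $f_1,\dots,f_N$ with $\sum_a\E f_a^2\leqslant1$ satisfy
\begin{equation}\label{khin}
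\sum_a\E F(tf_a^2)\leqslant(1-2t)^{-1/2}-1-t,\qquad0<t<1/2 .
\end{equation}

\subsection{Sampling on Weakly Coupled Clusters}
Take $N$ copies of the cube and join corresponding vertices of any two copies by an edge of weight $1/N$. This graph is vertex-transitive. For $k=N(d+1)$, the bandlimited signals are those which are affine on each copy. Let $\B p$ be uniform. If $\B x=2^{-d/2}f_a$ on the $a$-th copy, then $N\Gamma_{\B x}(t/N)$ is the left-hand side of \eqref{khin}. Therefore
\[
NJ_1\geqslant\max_{0<t<1/2}\{(1+\delta)t+1-(1-2t)^{-1/2}\}=\tfrac12\big(3+\delta-3(1+\delta)^{1/3}\big).
\]
For the normalized sum of the coordinates on one copy, \eqref{khin} becomes an equality as $d\to\infty$, by the central limit theorem. The functions being maximized are concave and their limit has a strict interior maximum, so $NJ_1$ converges to the value above. If $d\to\infty$ and $d=o(\log N/\log\log N)$, Corollary \ref{cor} yields
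\[
m^*=\frac{2+o(1)}{3+\delta-3(1+\delta)^{1/3}}\cdot\frac{k\log k}{d}.
\]
Both \eqref{oldm} and the matrix Chernoff bound are too large here by a factor of order at least $d$.

\subsection{Sampling on a Graph with a Few Localized Modes}
Add $N=\lceil\sqrt d\,\rceil$ isolated vertices to one cube and let $k=N+d+1$. Under $\B p_{\rm lev}$, the indicator of an isolated vertex has rate $h(\delta)/k$. Lemma \ref{lem:low}, applied to a random such indicator with $j=N$, gives
\[
m^*\geqslant(1-o(1))\frac{k\log k}{2h(\delta)} .
\]
Now spread probability $1/2$ evenly over the isolated vertices and $1/2$ evenly over the cube. Then $\kappa\leqslant2k$, and \eqref{khin} gives $\Gamma_{\B x}(\theta)\leqslant8N\theta^2$ for $\theta\leqslant1/(8N)$. Thus $J_1\geqslant\delta^2/(32N)$ and $m^*=O(k\log\log k)$. So the distribution of least coherence can be worse than another one by an unbounded factor.

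\section{Conclusion}\label{sec:con}
In this letter, we identified the number of independent local measurements needed to embed the $k$-bandlimited signals of a graph stably. It is given by the min-max values of a scalar large deviation rate, up to a remainder that is of lower order whenever $M\gg\kappa\delta^{-2}\log\log(k/\eps)$. The same quantity guides the choice of the sampling distribution. Our method does not determine the leading constant when $M$ is smaller.

\appendix[Supplementary Material]

\subsection{Notation and Two Lemmas}
Both theorems assume $m\geqslant400R/\eta^3$. With $b=\kappa/m$ and $\gamma=\eta\delta$, this reads
\begin{equation}\label{small}
b\log\ell\leqslant\eta\gamma^2/400 .
\end{equation}
Note that $\ell\geqslant\log16$, so $\log\ell>1$. We use \eqref{small} throughout.

We identify $\B y\in\mathbb R^k$ with the signal $\B U_k\B y$ and put $\xi_{\B y}(v)=\langle\B a_v,\B y\rangle^2/p_v$. For a unit vector $\B y$ and a vertex drawn from $\B p$, we have $0\leqslant\xi_{\B y}\leqslant\kappa$, $\E\xi_{\B y}=1$ and $\Gamma_{\B y}(\theta)=\E F(\theta\xi_{\B y})$. Let
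\[
\B z_i=\frac{\B a_{\omega_i}}{\sqrt{mp_{\omega_i}}},\qquad
\B Y_i=\B z_i\B z_i^T-\frac1m\B I,\qquad
\B Z=\sum_{i\leqslant m}\B Y_i,\qquad \B V=\sum_{i<m}\B Y_i .
\]
Since $\B\Phi$ maps $\X$ onto itself, \eqref{frame} is equivalent to $\|\B Z\|\leqslant\delta$. From $\|\B z_i\|^2\leqslant b$ and $1/m\leqslant b$, we obtain
\begin{equation}\label{Y}
\E\B Y_i=\B 0,\qquad\|\B Y_i\|\leqslant b,\qquad\sum_{i<m}\E\B Y_i^2\preceq b\B I,\qquad\sum_{i<m}\B Y_i^2\preceq b(\B V+2\B I).
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $\B y,\B y_1,\B y_2$ be unit vectors and let $s,s_1,s_2,\alpha_1,\alpha_2>0$.
\begin{enumerate}
\item[(a)] $J(\B y,s)\geqslant h(s)/\kappa$. In particular, $mJ(\B y,s)\geqslant s^2/(3b)$ for $s\leqslant1$.
\item[(b)] $tJ(\B y,s)\leqslant J(\B y,ts)\leqslant t^2J(\B y,s)$ for $t\geqslant1$.
\item[(c)] $\Pp\big(|\sum_{i\in\mathcal T}\B y^T\B Y_i\B y|\geqslant s\big)\leqslant2e^{-mJ(\B y,s)}$ for every $\mathcal T\subset\{1,\dots,m\}$.
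\item[(d)] If $\xi_{\B y}\leqslant\alpha_1\xi_{\B y_1}+\alpha_2\xi_{\B y_2}$, then $J(\B y,\alpha_1s_1+\alpha_2s_2)\geqslant\min\{J(\B y_1,s_1),J(\B y_2,s_2)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\xi=\xi_{\B y}$. Part (a) follows from $F(\theta\xi)\leqslant(\xi/\kappa)F(\theta\kappa)$. In (b), the first inequality follows from $\Gamma_{\B y}\geqslant0$ and the second from $\Gamma_{\B y}(t\theta)\geqslant t^2\Gamma_{\B y}(\theta)$. Since $F(-t)\leqslant F(t)$ for $t\geqslant0$, we have
\[
\E e^{\pm\theta(\xi-1)}=e^{\mp\theta}\big(1\pm\theta+\E F(\pm\theta\xi)\big)\leqslant e^{\Gamma_{\B y}(\theta)},
\]
and Markov's inequality gives (c). For (d), let $\theta_l$ attain $J(\B y_l,s_l)$, and choose $\theta$ so that the numbers $\beta_l=\theta\alpha_l/\theta_l$ sum to one. As $F$ is convex and increasing on $[0,\infty)$, we get $\Gamma_{\B y}(\theta)\leqslant\sum_l\beta_l\Gamma_{\B y_l}(\theta_l)$. Also $\theta\sum_l\alpha_ls_l=\sum_l\beta_l\theta_ls_l$. Subtracting gives (d).
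\end{proof}

Given finitely many independent random variables with finite ranges, we say that a random vector has \emph{degree at most $r$} if it is a sum of terms, each depending on at most $r$ of the variables.

\begin{lemma}\label{lem:degree}
Let $\B A_i$ be a symmetric matrix depending only on the $i$-th variable, with $\E\B A_i=\B0$ and $\|\B A_i\|\leqslant b$. Put $\B S=\sum_i\E\B A_i^2$. If $\B w$ has degree at most $r$, then
\[
\Big|\E\sum_i\B w^T\B A_i\B w\Big|\leqslant2\big(r\,\E\|\B w\|^2\ \E\B w^T\B S\B w\big)^{1/2}+rb\,\E\|\B w\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\B w_i$ be the average of $\B w$ over the $i$-th variable, and let $\B d_i=\B w-\B w_i$. The Hoeffding decomposition gives $\sum_i\E\|\B d_i\|^2\leqslant r\E\|\B w\|^2$, because each of its orthogonal components occurs in at most $r$ of the $\B d_i$ \cite[Chapter 8]{odonnell}. Since $\B w_i$ is independent of $\B A_i$,
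\[
\E\B w^T\B A_i\B w=2\E\B d_i^T\B A_i\B w_i+\E\B d_i^T\B A_i\B d_i,\qquad
\E\|\B A_i\B w_i\|^2=\E\B w_i^T(\E\B A_i^2)\B w_i\leqslant\E\B w^T(\E\B A_i^2)\B w,
\]
where the last step is Jensen's inequality. Sum over $i$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}
Let $\B e$ be independent of the sample and equal to $\B a_v/\|\B a_v\|$ with probability $\|\B a_v\|^2/k$. Then $\E\B e\B e^T=\B I/k$. Let $\mathcal L$ be the event that the projection of $\B e$ onto the eigenspaces of $\B V$ with $|\lambda|\geqslant\delta-4\gamma$ has squared norm larger than $1/(8\ell)$.

\medskip\noindent\emph{Step 1: Reduction to $\mathcal L$.} We show that
\begin{equation}\label{step1}
\Pp(\|\B Z\|\geqslant\delta)\leqslant\eta^2\ell k\,\Pp(\mathcal L)+\eps/16 .
\end{equation}
Fix a sign $\sigma=\pm1$. Put $\theta=2\ell/\gamma$ and $f(\lambda)=\min\{1,e^{\theta(\sigma\lambda-\delta)}\}$, and let
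\[
\B Z_i=\B Z-\B z_i\B z_i^T,\qquad\B D_i=\sigma\big(f(\B Z)-f(\B Z_i)\big).
\]
The function $\sigma f$ is nondecreasing and $\B Z\succeq\B Z_i$, so $\tr\B D_i\geqslant0$. Moreover, $\B Z_i$ is independent of $\B Y_i$. Hence
\begin{equation}\label{stein}
\E\tr[\sigma\B Zf(\B Z)]=\sum_i\E\tr[\B Y_i\B D_i]\leqslant\sum_i\E\B z_i^T\B D_i\B z_i .
\end{equation}

Fix $i$ and write $\B z=\B z_i$. Let $(\lambda,\B u)$ and $(\lambda',\B u')$ run over orthonormal eigenbases of $\B Z$ and $\B Z_i$, respectively. Then
\begin{equation}\label{overlap}
(\lambda-\lambda')\langle\B u,\B u'\rangle=\langle\B u,\B z\rangle\langle\B z,\B u'\rangle,
\end{equation}
and consequently
\begin{equation}\label{double}
\B z^T\B D_i\B z=\sum_{\lambda\neq\lambda'}Q(\lambda,\lambda')\langle\B z,\B u\rangle^2\langle\B z,\B u'\rangle^2,\qquad
Q(\lambda,\lambda')=\sigma\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'} .
\end{equation}
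We have $0\leqslant Q\leqslant\theta\max\{f(\lambda),f(\lambda')\}\leqslant\theta$. If $|\lambda-\lambda'|<\gamma$ and one of $\sigma\lambda,\sigma\lambda'$ is below $\delta-2\gamma$, then both are below $\delta-\gamma$, and so $Q\leqslant\theta e^{-2\ell}$. In all cases, therefore,
\begin{equation}\label{Q}
Q(\lambda,\lambda')\leqslant\big(f(\lambda)+f(\lambda')\big)\Big(\frac1\gamma+\theta\,1_{\{\sigma\lambda,\,\sigma\lambda'\geqslant\delta-2\gamma\}}\Big)+\theta e^{-2\ell}.
\end{equation}

Let $\B\Pi$ project onto the vectors $\B u$ with $\sigma\lambda\geqslant\delta-2\gamma$, and let $\B\Pi'$ project onto the vectors $\B u'$ with $\sigma\lambda'\geqslant\delta-3\gamma$. By \eqref{overlap}, the Frobenius norm of $\B\Pi(\B I-\B\Pi')$ is at most $\|\B\Pi\B z\|\|\B z\|/\gamma$. Thus $\|\B\Pi\B z\|\leqslant\|\B\Pi'\B z\|+(b/\gamma)\|\B\Pi\B z\|$, which gives $\|\B\Pi\B z\|\leqslant2\|\B\Pi'\B z\|$.

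Let $\mathcal L_i$ be the event $\|\B\Pi'\B z\|^2>\|\B z\|^2/(8\ell)$. Outside $\mathcal L_i$, both $\theta\|\B\Pi\B z\|^2$ and $\theta\|\B\Pi'\B z\|^2$ are at most $b/\gamma$. We insert \eqref{Q} into \eqref{double} outside $\mathcal L_i$, and use $Q\leqslant\theta$ on $\mathcal L_i$. This yields
\[
\B z^T\B D_i\B z\leqslant\frac{2b}\gamma\big(\B z^Tf(\B Z)\B z+\B z^Tf(\B Z_i)\B z\big)+\theta b\|\B z\|^2\big(1_{\mathcal L_i}+e^{-2\ell}\big).
\]
Since $\B z^Tf(\B Z_i)\B z\leqslant\B z^Tf(\B Z)\B z+\B z^T\B D_i\B z$ and $2b/\gamma\leqslant1/2$, and since $8b/\gamma\leqslant\gamma$, it follows that
\[
\B z^T\B D_i\B z\leqslant\gamma\,\B z^Tf(\B Z)\B z+2\theta b\|\B z\|^2\big(1_{\mathcal L_i}+e^{-2\ell}\big).
\]
The matrix $\B Z_i$ is independent of $\B z_i$ and has the law of $\B V-\B I/m$, where $1/m\leqslant\gamma$. Hence $\sum_i\E\|\B z_i\|^21_{\mathcal L_i}\leqslant k\Pp(\mathcal L)$. Using $\sum_i\B z_i\B z_i^T=\B I+\B Z$ in \eqref{stein}, we arrive at
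\[
\E\tr\tilde f(\B Z)\leqslant2\theta bk\big(\Pp(\mathcal L)+e^{-2\ell}\big),\qquad
\tilde f(\lambda)=\big(\sigma\lambda-\gamma(1+\lambda)\big)f(\lambda).
\]

If $\sigma\lambda\geqslant\delta-\gamma$, the first factor of $\tilde f$ is at least $\delta/2$. If $\sigma\lambda=\delta-\gamma-t$ with $t>0$, then
\[
|\tilde f(\lambda)|\leqslant(2\delta+2t+\gamma)e^{-2\ell-\theta t}\leqslant3\delta e^{-2\ell}.
\]
So $\tilde f(\lambda)\geqslant\frac\delta21_{\{\sigma\lambda\geqslant\delta\}}-3\delta e^{-2\ell}$ for all $\lambda$. Adding the resulting bounds for the two signs gives
\[
\Pp(\|\B Z\|\geqslant\delta)\leqslant\frac{8\theta b}{\delta}k\big(\Pp(\mathcal L)+e^{-2\ell}\big)+12ke^{-2\ell}.
\]
Now \eqref{step1} follows from $8\theta b/\delta\leqslant\eta^2\ell$, $ke^{-\ell}=\eps/16$ and $(\ell+12)e^{-\ell}\leqslant1$.

\medskip\noindent\emph{Step 2: Reduction to single signals.} Put $\delta'=\delta-10\gamma$. We construct a deterministic measure $\mu$ on the unit sphere of $\mathbb R^k$ such that
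\begin{equation}\label{step2}
k\,\Pp(\mathcal L)\leqslant\frac4\eta\int e^{-mJ(\B y,\delta')}\,d\mu(\B y),\qquad\int\B y\B y^T\,d\mu(\B y)\preceq\B I .
\end{equation}
Let $r=\lceil\eta^{-1}\log(8\ell)\rceil\leqslant4\eta^{-1}\log\ell$, $\rho=\eta/r$ and $K=\delta-5\gamma$. By \eqref{small},
\begin{equation}\label{rb}
\sqrt{rb}\leqslant\gamma/10,\qquad b/\rho\leqslant\gamma\delta/100 .
\end{equation}
Let $\chi_{ti}$, for $1\leqslant t\leqslant r$ and $i<m$, be independent Bernoulli variables of mean $\rho$, independent of the sample and of $\B e$. Define
\[
\B B_t=\frac1\rho\sum_{i<m}\chi_{ti}\B Y_i,\qquad
\B q_0=\B e,\qquad\B q_t=\frac1K\B B_t\B q_{t-1},\qquad\B w_{t,\pm}=\B q_t\pm\B q_{t-1}.
\]
Let $\mathcal T$ be the set of $i<m$ with $\chi_{ti}=0$ for all $t$, and let $\B V_0=\sum_{i\in\mathcal T}\B Y_i$. Each index lies in $\mathcal T$ with probability $\pi=(1-\rho)^r\geqslant1-\eta$. Write $\E_t$ for the expectation over $(\chi_{ti})_i$ and $\E_\chi$ for that over all the $\chi_{ti}$. If $\B u$ does not depend on $(\chi_{ti})_i$, then \eqref{Y} gives
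\begin{equation}\label{batch}
\E_t\B B_t\B u=\B V\B u,\qquad\E_t\|\B B_t\B u\|^2\leqslant\|\B V\B u\|^2+\frac b\rho\B u^T(\B V+2\B I)\B u .
\end{equation}

Fix a sample and a vector $\B e$ for which $\mathcal L$ occurs. Since $K\leqslant e^{-\eta}(\delta-4\gamma)$,
\[
\|\E_\chi\B q_r\|=K^{-r}\|\B V^r\B e\|\geqslant e^{\eta r}/\sqrt{8\ell}\geqslant1 .
\]
Let $t\geqslant1$ be the first index with $A:=\E_\chi\|\B q_t\|^2\geqslant1$. Then $\E_\chi\|\B q_{t-1}\|^2\leqslant1\leqslant A$. By Jensen's inequality, $D:=\E_\chi\|\B V\B q_{t-1}\|^2\leqslant K^2A$. Thus \eqref{batch} and \eqref{rb} give
\[
K^2A\leqslant D+3(b/\rho)A\leqslant D+\gamma KA .
\]
It follows that $\E_\chi\B q_t^T\B V\B q_{t-1}=D/K\geqslant(\delta-6\gamma)A$. By polarization,
\begin{equation}\label{polar}
\sum_\pm\big|\E_\chi\B w_{t,\pm}^T\B V\B w_{t,\pm}\big|\geqslant4(\delta-6\gamma)A,\qquad
\sum_\pm\E_\chi\|\B w_{t,\pm}\|^2\leqslant4A .
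\end{equation}

The vector $\B w=\B w_{t,\pm}$ has degree at most $r$ in the independent variables $\chi_i=(\chi_{1i},\dots,\chi_{ri})$. Apply Lemma \ref{lem:degree} with $\B A_i=(1_{\{i\in\mathcal T\}}-\pi)\B Y_i$, for which $\B S\preceq b(\B V+2\B I)$. We get
\[
\big|\E_\chi\B w^T(\B V_0-\pi\B V)\B w\big|\leqslant\sqrt{rb}\,\big(4\E_\chi\|\B w\|^2+|\E_\chi\B w^T\B V\B w|\big),
\]
and hence $|\E_\chi\B w^T\B V_0\B w|\geqslant(1-2\eta)|\E_\chi\B w^T\B V\B w|-\gamma\E_\chi\|\B w\|^2$. By \eqref{polar}, the sum of the left-hand sides over the two signs is at least $4(\delta-9\gamma)A$. Therefore
\[
\sum_\pm\E_\chi\big(|\B w_{t,\pm}^T\B V_0\B w_{t,\pm}|-\delta'\|\B w_{t,\pm}\|^2\big)_+\geqslant4\gamma A\geqslant4\gamma .
\]
The index $t$ depends on the sample and on $\B e$, so we sum over all $t$ before taking expectations:
\begin{equation}\label{witness}
4\gamma\,\Pp(\mathcal L)\leqslant\sum_{t=1}^r\sum_\pm\E\big(|\B w_{t,\pm}^T\B V_0\B w_{t,\pm}|-\delta'\|\B w_{t,\pm}\|^2\big)_+ .
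\end{equation}

Now condition on $\B e$, on all the $\chi_{ti}$, and on the $\B z_i$ with $i\notin\mathcal T$. This fixes $\B w=\B w_{t,\pm}$, while the $\B z_i$ with $i\in\mathcal T$ keep their original joint law. If $\B w\neq\B0$, put $\B y=\B w/\|\B w\|$. By Lemma \ref{lem:scalar}(c), the conditional expectation of the corresponding term in \eqref{witness} is at most
\[
\|\B w\|^2\int_{\delta'}^\infty2e^{-mJ(\B y,s)}ds\leqslant2\delta\|\B w\|^2e^{-mJ(\B y,\delta')} .
\]
Here we used $J(\B y,s)\geqslant(s/\delta')J(\B y,\delta')$ and $mJ(\B y,\delta')\geqslant1$. This proves the first part of \eqref{step2} for the measure defined by
\[
\int\phi\,d\mu=\frac k8\sum_{t=1}^r\sum_\pm\E\Big[\|\B w_{t,\pm}\|^2\,\phi\Big(\frac{\B w_{t,\pm}}{\|\B w_{t,\pm}\|}\Big)\Big],
\]
where zero vectors contribute nothing.

For the second part, let $\B x\in\mathbb R^k$ be a unit vector. Since $\E\B e\B e^T=\B I/k$,
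\begin{equation}\label{spread}
\int\langle\B y,\B x\rangle^2d\mu(\B y)\leqslant\frac k2\sum_{t=0}^r\E\langle\B q_t,\B x\rangle^2=\frac12\sum_{t=0}^rK^{-2t}\,\E\|\B B_1\cdots\B B_t\B x\|^2 .
\end{equation}
We now count degrees in the independent variables $(\B z_i,\chi_i)$. By Lemma \ref{lem:degree} with $\B A_i=\B Y_i$, the symmetric bilinear form $\E\B w^T\B V\B w'$ has norm at most $2\sqrt{rb}+rb\leqslant\gamma$ on the vectors of degree at most $r$, with the $L^2$ norm. For $1\leqslant s\leqslant t$, both $\B u=\B B_{s+1}\cdots\B B_t\B x$ and $\B V\B u$ lie in this space. Hence $\E\|\B V\B u\|^2\leqslant\gamma^2\E\|\B u\|^2$, and \eqref{batch} gives
\[
\E\|\B B_s\B u\|^2\leqslant(\gamma^2+3b/\rho)\,\E\|\B u\|^2\leqslant\tfrac12K^2\,\E\|\B u\|^2 .
\]
So the $t$-th term of the last sum in \eqref{spread} is at most $2^{-t}$, and \eqref{step2} is proved.

\medskip\noindent\emph{Step 3: Summation over the min-max values.} Let $\B\Pi_j$ be the projection onto a subspace attaining the maximum in \eqref{minmax}. It has rank $j-1$. Put $\tau=\eta/(2\ell)$. For a unit vector $\B y$, let $j=j(\B y)$ be the largest index with $\|\B\Pi_j\B y\|^2\leqslant\tau$, which exists because $\B\Pi_1=\B0$. Let $\B y_1$ and $\B y_2$ be unit vectors in the directions of $\B y-\B\Pi_j\B y$ and $\B\Pi_j\B y$, with $\B y_2$ arbitrary if $\B\Pi_j\B y=\B0$. Since $(1+1/\eta)\tau\leqslant1/\ell$,
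\[
\xi_{\B y}\leqslant(1+\eta)\xi_{\B y_1}+\ell^{-1}\xi_{\B y_2}.
\]
Take $s_1=\delta-12\gamma$ and $s_2=\gamma\ell$, so that $(1+\eta)s_1+s_2/\ell\leqslant\delta'$. By Lemma \ref{lem:scalar}(a) and (b), together with \eqref{newm},
\begin{align*}
mJ(\B y_1,s_1)&\geqslant(1-24\eta)mJ_j\geqslant MJ_j+\eta\delta^2/(3b)\geqslant\log(j/\eps)+6\log\ell,\\
mJ(\B y_2,s_2)&\geqslant\ell\gamma^2/(3b)\geqslant7\ell\geqslant\log(j/\eps)+6\log\ell .
\end{align*}
Lemma \ref{lem:scalar}(d) now gives $e^{-mJ(\B y,\delta')}\leqslant\eps\ell^{-6}/j(\B y)$.

If $j(\B y)\leqslant j<k$, then $\|\B\Pi_{j+1}\B y\|^2>\tau$. So \eqref{step2} yields $\mu\{j(\B y)\leqslant j\}\leqslant j/\tau$. This also holds for $j=k$, as $\mu$ has mass at most $k$. Summation by parts gives
\[
\int\frac{d\mu(\B y)}{j(\B y)}\leqslant\frac1\tau\sum_{j=1}^k\frac1j\leqslant\frac{2\ell^2}{\eta}.
\]
Combining this with \eqref{step1} and \eqref{step2}, we conclude that
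\[
\Pp(\|\B Z\|\geqslant\delta)\leqslant4\eta\ell\cdot\frac{\eps}{\ell^6}\cdot\frac{2\ell^2}\eta+\frac\eps{16}=\frac{8\eps}{\ell^3}+\frac\eps{16}<\eps .
\]
This proves Theorem \ref{thm:up}.\qed

\subsection{Proof of Theorem \ref{thm:low}}
We prove a slightly more general statement, using Cram\'er's change of measure on disjoint sets of vertices.

\begin{lemma}\label{lem:low}
Let $\delta,\eps,\eta$ be as in Theorem \ref{thm:low} and let $1\leqslant j\leqslant k$. Suppose that a random unit vector $\B y$ always satisfies $J(\B y,\delta)\leqslant J_*$, and that for every vertex $v$ the mean of $\xi_{\B y}(v)$ over $\B y$ is at most $\kappa/j$. If
\[
400R/\eta^3\leqslant m\leqslant(1-25\eta)\log(j/\eps)/J_*,
\]
then $\Pp(\|\B Z\|>\delta)\geqslant1-e^{-\ell\eps}-\eps/(16k)$.
\end{lemma}
\begin{proof}
In this proof, $\E$ is the expectation over a vertex drawn from $\B p$. Take $N=\lceil j/\ell\rceil$ independent copies $\B y_1,\dots,\B y_N$ of $\B y$, and write $\xi_a=\xi_{\B y_a}$. Put $\delta_1=\delta+5\gamma$. Let $\theta_a$ attain $I_a=J(\B y_a,\delta_1)$, and let $G_a=e^{\theta_a\xi_a}-1$. The first-order condition and Lemma \ref{lem:scalar}(b) give
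\[
\E G_a\xi_a=\delta_1,\qquad\E h(G_a)=I_a\leqslant(1+5\eta)^2J_* .
\]
In particular, $mI_a\leqslant\log(j/\eps)\leqslant\min\{\ell,2\kappa\}$, where we used $\eps\geqslant e^{-k}$. From $F(t)\leqslant tF'(t)/2$ for $t\geqslant0$ we get $\Gamma_{\B y_a}(\theta_a)\leqslant\theta_a\delta_1/2$. Hence
\begin{equation}\label{theta}
\theta_a\delta\leqslant2I_a,\qquad\E G_a=\theta_a+\Gamma_{\B y_a}(\theta_a)\leqslant2\theta_a\leqslant\min\Big\{\frac{4\ell}{m\delta},\frac{8b}\delta\Big\}.
\end{equation}

Partition $\mathcal V$ into sets $\mathcal V_1,\dots,\mathcal V_N$ by assigning each vertex $v$ to an index $a$ that maximizes $\xi_a(v)$. Write $\xi_a'=\xi_a1_{\mathcal V_a}$ and $\xi_a''=\xi_a-\xi_a'$. Then $\xi_a''(v)\leqslant\sum_{c\neq a}\xi_c(v)$, whose mean over the vectors $\B y_c$, $c\neq a$, is at most $(N-1)\kappa/j\leqslant\kappa/\ell$. So $\E(\xi_a'')^2\leqslant\E\xi_a\xi_a''$ has mean at most $\kappa/\ell$, and by \eqref{theta}, $\E G_a\xi_a''$ has mean at most $4b/\delta\leqslant\gamma/4$. Call $a$ good if
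\[
\E(\xi_a'')^2\leqslant4\kappa/\ell\qquad\text{and}\qquad\E G_a\xi_a''\leqslant\gamma .
\]
By Markov's inequality, each index is good with probability at least $1/2$. We fix a choice of $\B y_1,\dots,\B y_N$ with at least $N/2$ good indices.

For a good $a$, write $\B y_a^T\B Z\B y_a=S_a'+S_a''$, where $S_a'=\frac1m\sum_i\xi_a'(\omega_i)-\E\xi_a'$ and $S_a''$ is defined likewise. Since $\xi_a''\geqslant0$ and $F(-t)\leqslant t^2/2$ for $t\geqslant0$, the exponential Markov inequality gives
\begin{equation}\label{light}
\Pp(S_a''\leqslant-\gamma)\leqslant\exp\Big(-\frac{\ell\gamma^2}{8b}\Big)\leqslant e^{-2\ell}.
\end{equation}

To estimate $S_a'$, put $\bar G=\E G_a1_{\mathcal V_a}\leqslant8b/\delta$ and consider the distribution $\tilde p_v=p_ve^{\theta_a\xi_a'(v)}/(1+\bar G)$. Its relative entropy $H$ with respect to $\B p$ satisfies
\[
(1+\bar G)H+h(\bar G)=\E h(G_a1_{\mathcal V_a})\leqslant I_a ,
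\]
so $H\leqslant I_a$. Under $\tilde{\B p}$, the mean of $\xi_a'$ is $(\E\xi_a'+\E G_a\xi_a')/(1+\bar G)$. The numerator lies between $\E\xi_a'+\delta+4\gamma$ and $3$, and $3\bar G\leqslant\gamma$. If the $\omega_i$ are drawn from $\tilde{\B p}$, then $S_a'$ therefore has mean at least $\delta+3\gamma$ and variance at most $3b$. By Chebyshev's inequality, it is within $\gamma$ of its mean with probability at least $1/2$. On that event $S_a'\geqslant\delta+2\gamma$, and the logarithm of the likelihood ratio $\prod_i\tilde p_{\omega_i}/p_{\omega_i}$ is at most
\[
mH+m\theta_a\gamma\leqslant(1+2\eta)mI_a\leqslant(1+13\eta)mJ_*\leqslant\log\frac j\eps-\log(4\ell^2).
\]
The last step uses $(1+25\eta)mJ_*\leqslant\log(j/\eps)$ and $12\eta mJ_*\geqslant4\eta\delta^2/b\geqslant\log(4\ell^2)$. Under the original distribution, it follows that
\[
\Pp(S_a'\geqslant\delta+2\gamma)\geqslant2\ell^2\eps/j .
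\]
The sum of these probabilities over the good indices is at least $\ell\eps$.

The numbers of times the vertices are drawn form a multinomial vector, which is negatively associated \cite{jp}. In particular, decreasing events that depend on disjoint sets of its coordinates occur together with probability at most the product of their probabilities. The events $\{S_a'<\delta+2\gamma\}$ are of this kind. So with probability at least $1-e^{-\ell\eps}$, some good $a$ has $S_a'\geqslant\delta+2\gamma$. By \eqref{light}, all good $a$ have $S_a''>-\gamma$, except with probability at most $Ne^{-2\ell}\leqslant\eps/(16k)$. When both events occur, $\|\B Z\|>\delta$.
\end{proof}

To prove Theorem \ref{thm:low}, let $j$ attain the maximum in \eqref{MR}. By \eqref{minmax}, any $j-1$ or fewer vectors are orthogonal to some unit vector of rate at most $J_j$. We can therefore choose successively $j$ orthonormal vectors of rate at most $J_j$. Let $\B y$ be uniformly distributed among them. By Bessel's inequality, the mean of $\xi_{\B y}(v)$ is at most $\|\B a_v\|^2/(jp_v)\leqslant\kappa/j$. Thus Lemma \ref{lem:low} applies with $J_*=J_j$. Finally, $\ell\geqslant\log32$ and $\eps\leqslant1/2$ give $1-e^{-\ell\eps}\geqslant3\eps/2$, so the failure probability exceeds $\eps$.\qed

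\subsection{Proof of Corollary \ref{cor}}
If $M\leqslant8\cdot10^8R$, Theorem \ref{thm:up} with $\eta=1/100$ gives $m^*=O(R)$, and \eqref{sharp} follows. Otherwise take $\eta=(800R/M)^{1/3}\leqslant1/100$, so that $400R/\eta^3=M/2$. Theorems \ref{thm:up} and \ref{thm:low} give
\[
\lfloor(1-25\eta)M\rfloor<m^*\leqslant\lceil M/(1-25\eta)\rceil,
\]
which proves \eqref{sharp}.

Now let $\mathcal G$ be vertex-transitive and $\B p$ uniform. Automorphisms commute with $\B L$, so they preserve $\X$ and the rate $J$. Hence $\|\B a_v\|^2=k/n$ and $\kappa=k$. Let $\B y$ be the image of a signal of rate $J_1$ under a uniformly random automorphism. The mean of $\xi_{\B y}(v)$ is $1=\kappa/k$, so Lemma \ref{lem:low} applies with $j=k$ and $J_*=J_1$. Since also $M\leqslant\log(k/\eps)/J_1$, both theorems hold with $\log(k/\eps)/J_1$ in place of $M$, and the argument above applies again.\qed

\end{document}
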